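# The price of sharing in finite fuel games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $N$-player finite fuel game of Guo, Tang and Xu, a network specifies which tanks each player can reach, and a player draws from these tanks in proportion to their contents. We ask how much worse off the players can be when they get access to other tanks besides their own. We treat Brownian players with a common starting point, equal tanks and quadratic cost, and we compare the least total costs with and without sharing. Over all networks and fuel levels, the largest ratio is $(\frac49+o(1))N^2/\log^2N$. If access is reciprocal, it is $\sqrt N$ up to logarithmic factors, and on regular networks it is bounded. In the other direction, no network improves on private tanks by more than an absolute constant factor. The lower bounds hold for all admissible controls, and hence for every Nash equilibrium.

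## 1. Introduction

The finite fuel problem of Beneš, Shepp and Witsenhausen [2] asks how to keep a Brownian particle near a target with a control of limited total variation. Guo, Tang and Xu [10] turned it into an $N$-player game on a network. Each player tries to stay near the center of the group. The fuel is stored in tanks, and a $0$–$1$ matrix $\mathbf A=(a_{ij})$ records whether player $i$ can reach tank $j$. Whatever a player spends is taken from her accessible tanks in proportion to their current levels.

Three arrangements are compared in [10]. In the dividing game $\mathbf C_d$, each player reaches only her own tank. In the pooling game $\mathbf C_p$, everyone reaches all the fuel. In a sharing game $\mathbf C_s$, each player reaches her own tank and possibly some others. The economic conclusion drawn there is that the cost of sharing lies between those of pooling and dividing, with dividing the most expensive.

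Under proportional withdrawal, however, a link is also an obligation. A player who can reach a neighbor's tank cannot use her own without draining his. This raises the question studied here:

*Can access to more tanks raise the total cost, even if the players coordinate perfectly? If so, by how much?*

We answer it for players driven by independent Brownian motions, who start at one point, have $y$ units of fuel in each tank, and pay their discounted squared distance to the center. Let $W_{\mathbf A}(y)$ be the infimum of the total cost on the network $\mathbf A$, and let $\mathbf I$ be the identity matrix. The *price of sharing* is
$$\Pi(\mathbf A):=\sup_{y>0}\frac{W_{\mathbf A}(y)}{W_{\mathbf I}(y)}.$$
The denominator is the total cost of every open-loop Nash equilibrium (NE) of the dividing game. The numerator is the infimum of the total cost over the $\varepsilon$-NEs of the sharing game, for any $\varepsilon>0$.

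**Main contributions.** The following results hold in the setting just described.

(i) The worst price of sharing among $N$-player networks is
$$\max_{\mathbf A}\Pi(\mathbf A)=\Big(\frac49+o(1)\Big)\frac{N^2}{\log^2N}$$
(Theorem 5.3). It is attained asymptotically, when fuel is abundant, by opening the tanks of two players to the other $N-2$.

(ii) If access is reciprocal, that is, if $\mathbf A$ is symmetric, the worst price lies between $c\sqrt N/\log^5N$ and $C\sqrt N\log^3N$ for large $N$ (Theorem 6.3). So reciprocity lowers the exponent from $2$ to $1/2$, but it does not remove the paradox.

(iii) On regular networks the price is bounded by an absolute constant. The possible gain from sharing is bounded on all networks, and the relative gain from pooling vanishes as $N$ and $y$ both grow (Proposition 7.1).

(iv) The upper bounds come from a finite-dimensional criterion which guarantees each player a quota of fuel, whatever the timing of the withdrawals (Theorem 3.3).

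In particular, the ordering in [10, Proposition 7.1] does not hold for equilibrium costs in general. Section 7.1 explains the discrepancy.

**Related work.** Guo and Xu [11] study the fuel follower game without a fuel constraint. Cont, Guo and Xu [7] study Pareto optima of singular control games, and Dianetti [8] proves existence of open-loop equilibria for quadratic running costs. These models have no resource network. We know of no earlier bound on the loss caused by the network in [10].

That an added link can hurt is Braess's paradox [3], whose worst case in selfish routing was determined by Roughgarden [16]. There the loss is due to selfishness, whereas here a planner cannot avoid it. A closer analogue is the paradox for matching systems under a fixed service rule [4]. In the exchange model of [17], demand is met in every order of transactions only if each component of the network is complete bipartite. When the allocation rule can be chosen freely, even sparse flexibility is known to be valuable [1, 12]. Proportional withdrawal is the fluid version of choosing a uniformly random available unit, a rule analyzed for online matching in [13].

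Several of our tools are borrowed. The link between optima and equilibria is the potential argument of [15]. The criterion in Theorem 3.3 is modeled on the Lovász local lemma and the Kotecký–Preiss condition [9, 14]. Lemma 5.1 uses the harmonic sum familiar from greedy set covering [6]. Proposition 4.2 is a weak duality argument with an adjoint process; see [8] for such processes and [5] for asymptotic lower bounds in tracking problems.

**Notations and organization.** We write $[N]=\{1,\dots,N\}$. Vectors and matrices are in bold, $\bar x$ is the mean of the coordinates of $\mathbf x$, and $\|\mathbf x\|$ is its Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line. We set
$$H:=1+\log N,\qquad \deg_i(L):=\sum_{j\in L}a_{ij}\quad\text{for }L\subseteq[N].$$

Section 2 defines the game, and Section 3 gives general upper and lower bounds. Section 4 treats the dividing game. Sections 5 and 6 treat general and reciprocal networks. Section 7 compares the three games.

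## 2. Problem Setup

**Controlled dynamics.** Let $N\ge2$. Fix a filtered probability space satisfying the usual conditions and carrying a standard Brownian motion $\mathbf B=(B^1,\dots,B^N)$. The position of player $i$ is
$$X^i_t=B^i_t+\xi^i_t,$$
where $\xi^i$ is adapted, càdlàg and of finite variation, with $\xi^i_{0-}=0$. Its total variation $\check\xi^i_t$ on $[0,t]$ is the fuel she has spent. We call $\boldsymbol\xi=(\xi^1,\dots,\xi^N)$ a *profile*.

**Game objective.** Put $Z^i=X^i-\bar X$. The individual and total costs are
$$J^i(\boldsymbol\xi)=\mathbb E\int_0^\infty e^{-\alpha t}(Z^i_t)^2\,dt,\qquad J=\sum_iJ^i .$$
By Brownian scaling, changing $\alpha>0$ only rescales fuel and cost. We therefore take $\alpha=\frac12$.

**Admissible control policies.** A *network* is a matrix $\mathbf A\in\{0,1\}^{N\times N}$ with $a_{ii}=1$ for all $i$. Tank $j$ belongs to player $j$, and its *users* are the players $i$ with $a_{ij}=1$. Following [10], the tank levels obey
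$$dY^j_t=-\sum_i\frac{a_{ij}Y^j_{t-}}{R^i_{t-}}\,d\check\xi^i_t,\qquad Y^j_{0-}=y,\qquad R^i:=\sum_ka_{ik}Y^k. \tag{2.1}$$
Jumps of several players at one instant are served one after another, and the levels are updated after each. A profile is *admissible* if (2.1) has a nonnegative solution along which no player spends while all her accessible tanks are empty. In particular, $\sum_i\check\xi^i_\infty\le Ny$.

The game $\mathbf C_d$ is the case $\mathbf A=\mathbf I$. The game $\mathbf C_p$ is the case $a_{ij}\equiv1$, in which the tanks act as a single tank of size $Ny$. A network is *reciprocal* if $\mathbf A$ is symmetric. It is *regular* if all its row sums and column sums are equal.

**Game formulation and game criterion.** We use the open-loop criterion of [10, Definition 2.1].

**Definition 2.1.** An admissible profile is an *$\varepsilon$-NE* if no player can lower her cost by more than $\varepsilon$ through a change of her own control that keeps the profile admissible. An *NE* is a $0$-NE. We write $W_{\mathbf A}(y)$ for the infimum of $J$ over all admissible profiles.

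A lower bound on $W_{\mathbf A}$ also applies to feedback equilibria, since their outcomes are admissible profiles. We neither need nor claim that exact NEs exist on general networks.

## 3. Game Values: Verification Theorem and Tracking Bounds

### 3.1. Tank levels

All the tanks that a player uses shrink by a common factor when she spends. This gives the following representation.

**Lemma 3.1.** *For every admissible profile there are nondecreasing $[0,\infty]$-valued processes $\tau^1,\dots,\tau^N$ such that:*

*(a) $Y^j_t=y\exp\big(-\sum_ia_{ij}\tau^i_t\big)$;*

*(b) player $i$ draws at most $a_{ij}Y^j_s\tau^i_t$ from tank $j$ during $(s,t]$, and at most $a_{ij}y\tau^i_t$ during $[0,t]$.*

*Proof.* Let $\tau^i$ grow by $d\check\xi^i/R^i$ when player $i$ spends continuously. Let it grow by $-\log(1-f)$ when she makes a jump that uses the fraction $f$ of $R^i$. Such a jump multiplies each of her tanks by $1-f$. Thus (a) is the solution formula for (2.1), read as a linear equation for $Y^j$, whenever the exponent is finite.

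If $R^i_t>0$, then $\tau^i_t\le\check\xi^i_t/R^i_t<\infty$. So $\tau^i_t=\infty$ forces $R^i_t=0$, and (a) holds in this case too. Part (b) follows because $Y^j$ is nonincreasing and $f\le-\log(1-f)$. ∎

### 3.2. Verification Theorem

We recall the solution of the one-player problem [2], with discount rate $\frac12$. Let $x_0=1.1996\ldots$ solve $x_0\tanh x_0=1$. Given $r\ge0$, define $g\in(0,x_0]$ and $V(r)$ by
$$r=\int_g^{x_0}\frac{s\,ds}{s-\tanh s},\qquad V(r)=4(1+g\sinh g-\cosh g). \tag{3.1}$$
For a standard Brownian motion $B$ there is a continuous adapted control $\zeta$, with $\zeta_0=0$ and total variation at most $r$, such that
$$\mathbb E\int_0^\infty e^{-t/2}(B_t+\zeta_t)^2dt=V(r).$$
The following estimate is proved in Appendix A.

**Lemma 3.2.** *$V(r)\le\min\{4,\,18/r^2\}$ for all $r>0$.*

To use these controls on a network, we need quotas that can be delivered in any order.

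**Theorem 3.3 (Verification theorem).** *Given a network $\mathbf A$ and weights $\mathbf w\in(0,\infty)^N$, define the loads $\ell_j$, the quotas $q_i$ and the number $\kappa(\mathbf w)$ by*
$$\ell_j=\sum_ia_{ij}w_i,\qquad q_i=w_i\sum_ja_{ij}e^{-\ell_j},\qquad \kappa(\mathbf w)=\frac1N\sum_iq_i^{-2}.$$
*Every profile without jumps such that $\check\xi^i_\infty\le q_iy$ for all $i$ is admissible. Consequently,*
$$W_{\mathbf A}(y)\le N\min\{4,\ 18\kappa(\mathbf w)/y^2\}. \tag{3.2}$$

*Proof.* Consider the system
$$d\tau^i_t=\frac{d\check\xi^i_t}{y\sum_ja_{ij}\exp\big(-\sum_ka_{kj}(\tau^k_t\wedge w_k)\big)},\qquad\tau^i_0=0.$$
Its coefficients are bounded and Lipschitz on $\mathbb R^N_+$, so it has a unique adapted solution. The denominator is at least $yq_i/w_i$. Hence $\tau^i\le w_i$, and the truncation has no effect. The processes $Y^j=y\exp(-\sum_ia_{ij}\tau^i)$ are then positive and solve (2.1).

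For (3.2), let player $i$ apply the one-player control with fuel $q_iy$ to $B^i$. Since $\|\mathbf Z\|\le\|\mathbf X\|$, the total cost is at most $\sum_iV(q_iy)$. Now apply Lemma 3.2. ∎

### 3.3. Tracking Bounds

The fuel available to a group of players is random, so we need a lower bound on the cost that holds path by path.

**Lemma 3.4.** *(a) For every network and every $y>0$, we have $W_{\mathbf A}(y)\ge cN/(1+y)^2$.*

*(b) Let $0\le s<t$. There is an a.s. finite random variable $M_{s,t}$, depending only on $\mathbf B$, with the following property. For any profile, if a set $G$ of at least two players spends a total of at most $m$ during $(s,t]$, and $m\ge M_{s,t}$, then*
$$\int_s^t\|\mathbf Z_u\|^2du\ge c\,\frac{(t-s)^3|G|^3}{m^2}. \tag{3.3}$$
*Both $G$ and $m$ may depend on the sample point.*

*Proof.* Put $\delta=t-s$ and let $m_i$ be the fuel spent by player $i$ during $(s,t]$. Fix $i\ne k$. Divide $[s,t]$ into $n$ equal intervals, and let $\phi_l$ be the symmetric tent function of height one on the $l$-th interval. The variables $\gamma_l=\int\phi_l\,d(B^i-B^k)$ are independent centered Gaussians of variance $2\delta/(3n)$. Hence $S_n:=\sum_l|\gamma_l|$ has mean $\sqrt{4n\delta/(3\pi)}>0.6\sqrt{n\delta}$.

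The function $\phi=\sum_l\operatorname{sgn}(\gamma_l)\phi_l$ satisfies $|\phi|\le1$ and $\|\phi'\|_{L^2}=2n/\sqrt\delta$. Pathwise integration by parts gives
$$-\int_s^t\phi'\,(X^i-X^k)\,du\ge S_n-m_i-m_k.$$
By the Cauchy–Schwarz inequality,
$$\|X^i-X^k\|_{L^2(s,t)}\ge\frac{\sqrt\delta}{2n}\,(S_n-m_i-m_k). \tag{3.4}$$
We combine this with the elementary inequality
$$\|\mathbf Z\|^2\ge\frac1{|G|}\sum_{i<k,\ i,k\in G}(X^i-X^k)^2. \tag{3.5}$$

For (a), take $[s,t]=[0,1]$, $\mu_{ik}=1+\mathbb E(m_i+m_k)$ and $n=\lceil16\mu_{ik}^2\rceil$. By (3.4), $\mathbb E\|X^i-X^k\|_{L^2(0,1)}\ge1/(64\mu_{ik})$. The average of $\mu_{ik}$ over all pairs is at most $1+2y$. Now use (3.5) with $G=[N]$ and Jensen's inequality.

For (b), Gaussian concentration gives $\mathbb P(S_n<\frac12\sqrt{n\delta})\le e^{-cn}$. So there is an a.s. finite $n_0\ge1$ such that $S_n\ge\frac12\sqrt{n\delta}$ for all $n\ge n_0$ and all pairs. Set $M_{s,t}=N\sqrt{n_0\delta}$.

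For a pair in $G$, take $\mu_{ik}=m_i+m_k+m/|G|$ and $n=\lceil16\mu_{ik}^2/\delta\rceil$. Then $n_0\le n\le32\mu_{ik}^2/\delta$, so the right side of (3.4) is at least $\delta^{3/2}/(64\mu_{ik})$. The average of $\mu_{ik}$ over the pairs in $G$ is at most $3m/|G|$. Now (3.5) and convexity give (3.3). ∎

## 4. Nash Equilibrium for Game $\mathbf C_d$

This section identifies the equilibrium cost of the dividing game and finds its leading constant.

### 4.1. The potential

**Lemma 4.1.** *On every network, an admissible profile with $J\le W_{\mathbf A}(y)+\varepsilon$ is an $\varepsilon$-NE. In game $\mathbf C_d$, the NEs are exactly the minimizers of $J$, and a minimizer exists.*

*Proof.* Let $\bar x^{-i}$ be the mean of the coordinates other than $x^i$. Then
$$\sum_k(x^k-\bar x)^2=\frac N{N-1}(x^i-\bar x)^2+\sum_{k\ne i}(x^k-\bar x^{-i})^2 .$$
So a deviation by player $i$ changes $J^i$ by $(N-1)/N$ times the change in $J$. This proves the first assertion.

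In game $\mathbf C_d$, the admissible set is the product of the convex sets $\{\check\xi^i_\infty\le y\}$. The functional $J$ is convex and differentiable on $L^2(e^{-t/2}dt\otimes\mathbb P;\mathbb R^N)$. Adding the players' first-order conditions shows that every NE minimizes $J$.

Each factor of the product is bounded in $L^2$, and it is also closed. Indeed, pass to an a.e. convergent subsequence. By Helly's theorem, almost every limit path agrees a.e. with a càdlàg path of variation at most $y$. This version equals $\lim_{h\downarrow0}h^{-1}\int_t^{t+h}\xi^i_u\,du$, so it is adapted. A minimizer now exists by weak compactness. ∎

### 4.2. A sharp lower bound

The next bound does not involve the network. It shows that a large group saves almost nothing by moving its center.

**Proposition 4.2.** *For every $\varepsilon\in(0,1)$ there are $T,N_0,r_0$ such that the following holds for $N\ge N_0$ and $r\ge r_0$. If an admissible profile, on any network and for any $y$, satisfies $\mathbb E\sum_i\check\xi^i_T\le Nr$, then*
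$$J\ge(1-\varepsilon)\,18N/r^2 .$$

*Proof.* Fix $T>1$ and $\eta>0$, and put $b(t)=3e^{t/6}/r$.

**Step 1** is to construct a dual process. Enlarge the space by variables $U^i_0$ that are uniform on $[-1,1]$ and independent of each other and of the original space. Let $U^i$ be the process $U^i_0+\int_0^\cdot b^{-1}dB^i$ reflected in $[-1,1]$. At each time, the $U^i_t$ are independent and uniform.

Let $\psi(u)=(3u-u^3)/2$ and $p^i=\psi(U^i)\in[-1,1]$. Since $\psi'(\pm1)=0$,
$$dp^i=b^{-1}\psi'(U^i)\,dB^i-\tfrac32b^{-2}U^i\,dt .$$
Define
$$\theta(u)=\frac1{1+\sqrt{\eta^2+u^2}},\qquad F^i(\mathbf p)=\theta(\bar p)(p^i-\bar p),\qquad Q^i=F^i(\mathbf p).$$
Then $|Q^i|\le1$ and $\sum_iQ^i=0$. The derivatives of $F^i$ are
$$\partial_lF^i=\theta(\bar p)\Big(\delta_{il}-\frac1N\Big)+\frac{\theta'(\bar p)}N(p^i-\bar p),$$
$$\partial_l^2F^i=\frac{2\theta'(\bar p)}N\Big(\delta_{il}-\frac1N\Big)+\frac{\theta''(\bar p)}{N^2}(p^i-\bar p).$$
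By Itô's formula,
$$dQ^i=b^{-2}\mu^i\,dt+b^{-1}\sum_l\sigma^{il}\,dB^l,$$
where $\mu^i$ and $\sigma^{il}$ are bounded and $\sum_i\mu^i=0$. With $\theta_0=\theta(0)$ and $\rho=|\bar U|+|\bar p|+1/N$, the formulas above give
$$\mu^i=-\tfrac32\theta_0U^i+O_\eta(\rho),\qquad\sigma^{ii}=\theta_0\psi'(U^i)+O_\eta(\rho).$$
We have $\mathbb E\rho^2\le9/N$, $\mathbb E(U^i)^2=\frac13$ and $\mathbb E\psi'(U^i)=1$. Therefore
$$\mathbb E(\mu^i)^2=\tfrac34\theta_0^2+O_\eta(N^{-1/2}),\qquad\mathbb E\sigma^{ii}=\theta_0+O_\eta(N^{-1/2}). \tag{4.1}$$

**Step 2** is the duality estimate. Let $\chi(t)=\min\{1,T-t\}$ and $\mathbf v=\chi\boldsymbol\mu+b^2\chi'\mathbf Q$. The coordinates of $\mathbf v$ sum to zero, so $\mathbf v\cdot\mathbf X=\mathbf v\cdot\mathbf Z$. The process $\chi\,\mathbf Q\cdot\mathbf X$ vanishes at times $0-$ and $T$. Integration by parts gives
$$Nr\ge-\mathbb E\int_{[0,T]}\chi\,\mathbf Q\cdot d\boldsymbol\xi=\mathbb E\int_0^T\big(b^{-2}\,\mathbf v\cdot\mathbf Z+b^{-1}\chi\operatorname{tr}\boldsymbol\sigma\big)\,dt .$$
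Multiply by $36/r^3$, which equals $\frac43e^{-t/2}b(t)^3$ for every $t$, and add $J$. Completing the square,
$$\begin{aligned}J+\frac{36N}{r^2}&\ge\mathbb E\int_0^Te^{-t/2}\Big(\|\mathbf Z\|^2+\tfrac43b\,\mathbf v\cdot\mathbf Z+\tfrac43b^2\chi\operatorname{tr}\boldsymbol\sigma\Big)dt\\&\ge\frac9{r^2}\,\mathbb E\int_0^Te^{-t/6}\Big(\tfrac43\chi\operatorname{tr}\boldsymbol\sigma-\tfrac49\|\mathbf v\|^2\Big)dt .\end{aligned}$$
Since $|v^i-\chi\mu^i|\le9e^{T/3}/r^2$, we obtain from (4.1), for $r\ge1$,
$$\frac{r^2J}N\ge-36+9\int_0^Te^{-t/6}\Big(\tfrac43\chi\theta_0-\tfrac13\chi^2\theta_0^2\Big)dt-O_{\eta,T}\big(N^{-1/2}+r^{-2}\big).$$
As $\eta\to0$ and $T\to\infty$, the sum of the first two terms tends to $-36+54=18$. Choose $\eta$ and $T$ first, and then $N_0$ and $r_0$. ∎

### 4.3. NE for the $N$-player game

**Theorem 4.3 (Value of game $\mathbf C_d$).** *Game $\mathbf C_d$ has an NE, and every NE has total cost $W_{\mathbf I}(y)$. This value satisfies*
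$$\frac{cN}{(1+y)^2}\le W_{\mathbf I}(y)\le N\min\Big\{4,\frac{18}{y^2}\Big\}, \tag{4.2}$$
*and $y^2W_{\mathbf I}(y)/N\to18$ as $\min\{N,y\}\to\infty$.*

*Proof.* The first assertion is Lemma 4.1. The lower bound in (4.2) is Lemma 3.4(a). For the upper bound, let every player use the one-player control with fuel $y$. The limit follows from this upper bound and Proposition 4.2 with $r=y$. ∎

**Corollary 4.4.** *For every network and every choice of weights, $\Pi(\mathbf A)\le C(1+\kappa(\mathbf w))$. Moreover, for each $\varepsilon\in(0,1)$ there are $C_\varepsilon$ and $N_0$ such that, for $N\ge N_0$,*
$$\Pi(\mathbf A)\le\max\{C_\varepsilon,\ \kappa(\mathbf w)/(1-\varepsilon)\}.$$

*Proof.* For the first bound, divide (3.2) by the lower bound in (4.2). For the second, do the same when $y\le r_0$, and use Proposition 4.2 with $r=y$ when $y\ge r_0$. ∎

## 5. Price of Sharing for General Networks

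### 5.1. Choosing the weights

We look for a large set of tanks over which the players can spread their demand evenly without overloading any of them.

**Lemma 5.1.** *Let $P$ be a set of players, $S$ a set of tanks, and $K>0$. There is $L\subseteq S$ with $|S\setminus L|\le|P|/K$ such that*
$$\sum_{i\in P:\ a_{ij}=1}\frac1{\deg_i(L)}\le KH\qquad\text{for all }j\in L. \tag{5.1}$$

*Proof.* Start with $L=S$. While some $j\in L$ violates (5.1), charge $1/\deg_i(L)$ to each of its users $i\in P$, and then delete $j$. Each deletion creates a total charge greater than $KH$. The charges to one player are reciprocals of distinct integers in $[N]$, so they add up to at most $H$. Hence there are at most $|P|/K$ deletions. ∎

### 5.2. A network with two open tanks

For $N\ge3$, let $\mathbf A^*$ be the following network. Players $1$ and $2$ reach only their own tanks. Each player $i\ge3$ reaches tanks $1$, $2$ and $i$.

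The mechanism is simple. A group that spends $uy$ in total pays about $18N^3/(uy)^2$ at best. The same spending drains tanks $1$ and $2$ by a factor of about $e^{-u}$, which costs their owners on the order of $e^{2u}/y^2$. This limits $u$ to about $\frac32\log N$, although $N$ tanks are available. The next lemma makes this precise.

**Lemma 5.2.** *Fix $T>0$. There is $C_T$, depending only on $T$, such that the following holds for every $N\ge3$ and all $y\ge y_0(N,T)$. Every admissible profile on $\mathbf A^*$ with $J\le N^3/y^2$ satisfies*
$$\mathbb E\sum_i\check\xi^i_T\le\big(\tfrac32\log N+C_T\big)\,y .$$

*Proof.* Write $\sum_i\check\xi^i_T=uy$, so that $0\le u\le N$. Tanks $1$ and $2$ supply at most $2y$ in total. A tank $i\ge3$ supplies only its owner, and by Lemma 3.1(b) it supplies at most $y\tau^i_T$. Hence $\sum_{i\ge3}\tau^i_T\ge u-2$. By Lemma 3.1(a),
$$Y^1_T,\ Y^2_T\le ye^{2-u}. \tag{5.2}$$

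So players $1$ and $2$ spend at most $m=2ye^{2-u}$ after time $T$. On the event $E_y=\{M_{T,T+1}\le2ye^{2-N}\}$, Lemma 3.4(b) with $G=\{1,2\}$ gives
$$\int_T^{T+1}\|\mathbf Z_t\|^2dt\ge c\,e^{2u}/y^2 . \tag{5.3}$$
The event $E_y$ does not depend on the profile, and $\mathbb P(E_y^c)\le e^{-2N}$ for large $y$. For such $y$,
$$\mathbb Ee^{2u}\le Ce^{T/2}y^2J+1\le Ce^{T/2}N^3+1.$$
Jensen's inequality completes the proof. ∎

### 5.3. The worst case

**Theorem 5.3 (Price of sharing).** *As $N\to\infty$,*
$$\max_{\mathbf A}\Pi(\mathbf A)=\Big(\frac49+o(1)\Big)\frac{N^2}{\log^2N},$$
*where the maximum is over all $N$-player networks. The same asymptotic formula holds for $\liminf_{y\to\infty}W_{\mathbf A^*}(y)/W_{\mathbf I}(y)$.*

*Proof.* **Step 1** is the upper bound. Let $\mathbf A$ be any network. Apply Lemma 5.1 with $P=S=[N]$ and $K=N/H^3$. The resulting set $L$ omits at most $H^3$ tanks. Let $\beta=\frac32\log N-7\log H$, which is positive for large $N$, and set
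$$w_i=\frac{\beta}{N\deg_i(L)}\quad(i\in L),\qquad w_i=H^{-4}\quad(i\notin L).$$
Here $\deg_i(L)\ge1$ for $i\in L$, because $a_{ii}=1$.

The weights outside $L$ add up to at most $1/H$. By (5.1), every $j\in L$ has load $\ell_j\le\beta/H^2+1/H\le3/H$. Every tank has load at most $\sum_iw_i\le\beta+1$. In the definition of $q_i$, keep only the tanks in $L$ if $i\in L$, and only tank $i$ otherwise. This gives
$$q_i\ge\frac\beta Ne^{-3/H}\quad(i\in L),\qquad q_i\ge H^{-4}e^{-\beta-1}\quad(i\notin L). \tag{5.4}$$
The last expression equals $e^{-1}H^3N^{-3/2}$. Therefore
$$\kappa(\mathbf w)\le e^{6/H}\frac{N^2}{\beta^2}+e^2\frac{N^2}{H^3}=\Big(\frac49+o(1)\Big)\frac{N^2}{\log^2N},$$
uniformly in $\mathbf A$. Corollary 4.4 gives the upper bound.

**Step 2** is the lower bound. Given $\varepsilon$, take $T,N_0,r_0$ from Proposition 4.2 and fix $N\ge N_0$. Put $r=(\frac32\log N+C_T)y/N$. Let $y$ be so large that $r\ge r_0$ and Lemma 5.2 applies. Then every admissible profile on $\mathbf A^*$ either has $J>N^3/y^2$ or satisfies the hypothesis of Proposition 4.2. Since $W_{\mathbf I}(y)\le18N/y^2$,
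$$\frac{W_{\mathbf A^*}(y)}{W_{\mathbf I}(y)}\ge\min\Big\{\frac{N^2}{18},\ \frac{(1-\varepsilon)N^2}{(\frac32\log N+C_T)^2}\Big\}.$$
Let $y\to\infty$, then $N\to\infty$, and finally $\varepsilon\to0$. ∎

## 6. Price of Sharing for Reciprocal Networks

In $\mathbf A^*$, two players give access and receive none. We now require $\mathbf A$ to be symmetric, and we call $i$ and $j$ *neighbors* if $a_{ij}=1$. The owner of a heavily used tank can then reach many other tanks.

### 6.1. A covering lemma

**Lemma 6.1.** *Let $d\ge1$ be an integer, and let $P\subseteq[N]$ with $|P|\le d^2$. There is $S\subseteq P$ with $|S|\le6dH$ such that:*

*(a) $\deg_i(S)\ge1$ for every $i\in P$ with $\deg_i(P)\ge3d$;*

*(b) $\sum_{i\in P:\,a_{ij}=1}1/\deg_i(S)\le dH$ for every $j\in S$.*

*Proof.* We build $S$ in rounds. Suppose that $k\ge1$ of the players in (a) have no neighbor in $S$ yet. Give each of them $3d$ tokens. We select $2d$ distinct tanks of $P$, one at a time, and each selected tank collects $k$ tokens from its users.

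This is possible. Before each selection at least $dk$ tokens remain. The holder of each token reaches at least $d$ tanks of $P$ that have not been selected in this round. Since $|P|\le d^2$, the users of some such tank hold at least $k$ tokens.

Apply Lemma 5.1 to the players $P$ and the selected tanks, with $K=d$. At least $d$ tanks survive, and we add them to $S$. They hold at least $dk$ tokens, so they have at least $k/3$ of the $k$ players as users.

After at most $3H$ rounds, (a) holds. The survivors of each round satisfy (5.1) with $K=d$, and enlarging the set only decreases the terms of that sum. This gives (b). ∎

### 6.2. A network with hubs and leaves

Let $N$ be large and $d=\lfloor N^{3/8}\rfloor$. Divide the players other than $1$ and $2$ into $d^2$ *hubs* and $N-d^2-2$ *leaves*. The hubs and players $1,2$ form the *core*. Any two members of the core are neighbors. Each hub also has at most $d$ leaves as neighbors. There are no other links between distinct players.

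For a set $S$ of hubs, let $\Gamma(S)$ be the set of leaves with a neighbor in $S$. Appendix B shows that the links can be chosen so that
$$|\Gamma(S)|^3\ge cN^{3/2}|S|^2\qquad\text{whenever }|S|\ge d. \tag{6.1}$$
Call the resulting reciprocal network $\mathbf A^\circ$.

**Proposition 6.2.** *For all large $N$ and all $y\ge y_0(N)$,*
$$W_{\mathbf A^\circ}(y)\ge\frac{cN^{3/2}}{y^2\log^5N}.$$

*Proof.* Divide $[0,1]$ into $n=\lceil\log_2N\rceil$ equal intervals. Let $E_y$ be the event that $M_{s,t}\le y/N$ for each of these intervals and for $[1,2]$. For large $y$ we have $\mathbb P(E_y)\ge\frac12$. So it suffices to prove that, on $E_y$, every admissible profile satisfies
$$\int_0^2\|\mathbf Z_t\|^2dt\ge\frac{cN^{3/2}}{y^2\log^5N}. \tag{6.2}$$
Each application of (3.3) below has $m\ge y/N$.

Let $yf_t$ be the total content of the core tanks at time $t$. If $f_1<1/N$, then players $1$ and $2$ spend at most $y/N$ during $(1,2]$. In that case (3.3) gives the lower bound $cN^2/y^2$, which implies (6.2).

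Assume therefore that $f_1\ge1/N$, and put $\Lambda=2\log N$. Some core tank holds at least $y/N^2$ at time $1$. All hubs use this tank, so Lemma 3.1(a) gives
$$\sum_{i\text{ a hub}}\tau^i_1\le\Lambda . \tag{6.3}$$
The function $f+d$ is nonincreasing and takes values in $[1,N]$. Hence one of the $n$ intervals, say $[s,t]$, satisfies
$$f_t+d\ge\tfrac12(f_s+d).$$

**Case 1:** $f_s\le4d$. At time $s$, the tanks accessible to any one hub hold at most $5dy$. By Lemma 3.1(b) and (6.3), the hubs together spend at most $5d\Lambda y$ during $(s,t]$. Apply (3.3) to the $d^2$ hubs. It gives the lower bound $cd^4/(n^3\Lambda^2y^2)$, which implies (6.2).

**Case 2:** $f_s>4d$. Then $f_t\ge3f_s/8$. Let $S$ be the set of hubs $j$ with $Y^j_t\ge y/N^2$. Since $f_t\le|S|+3$, we have $|S|\ge f_s/4>d$ for large $N$. Every leaf in $\Gamma(S)$ uses a tank of $S$, so Lemma 3.1(a) gives
$$\sum_{i\in\Gamma(S)}\tau^i_t\le\Lambda|S| .$$
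During $(s,t]$, these leaves draw at most $\Lambda|S|y$ from their own tanks, by Lemma 3.1(b). They draw at most $f_sy\le4|S|y$ from the core. Apply (3.3) to $G=\Gamma(S)$. It gives the lower bound
$$\frac{c\,|\Gamma(S)|^3}{n^3(\Lambda+4)^2|S|^2y^2},$$
and (6.2) follows from (6.1). ∎

### 6.3. The worst case

**Theorem 6.3 (Price of reciprocal sharing).** *For all large $N$,*
$$\frac{c\sqrt N}{\log^5N}\le\max_{\mathbf A=\mathbf A^T}\Pi(\mathbf A)\le C\sqrt N\log^3N .$$

*Proof.* The lower bound follows from Proposition 6.2 and (4.2). For the upper bound, let $\mathbf A$ be symmetric, and put $K=N^{1/4}$ and $d=\lceil N^{3/8}\rceil$.

**Step 1** is to choose the tanks to protect. Apply Lemma 5.1 to all players and all tanks, with this $K$, and call the resulting set $L_0$. Its complement $D$ has at most $N^{3/4}\le d^2$ elements. Define
$$P=\{i\in D:\deg_i(L_0)<d\},\qquad S'=\{i\in P:\deg_i(L_0)=0,\ \deg_i(P)<3d\}.$$
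Let $S\subseteq P$ be given by Lemma 6.1, and put $L=L_0\cup S\cup S'$.

Every player has $\deg_i(L)\ge1$. Indeed, if $\deg_i(L_0)=0$, then $i\in P$. Such a player either belongs to $S'$ or has a neighbor in $S$.

**Step 2** is to choose the weights. Call a player *slow* if she belongs to $D$ or has a neighbor in $S$. By symmetry, each tank in $S$ has fewer than $d$ users in $L_0$. So there are at most $d^2+d|S|\le7d^2H$ slow players. Set
$$w_i=\frac1{d\,\deg_i(L)}\quad\text{if $i$ is slow},\qquad w_i=\frac1{K\deg_i(L)}\quad\text{otherwise}.$$

**Step 3** is to bound the loads on $L$. Since $d\ge K$, (5.1) gives $\ell_j\le H$ for $j\in L_0$. For $j\in S\cup S'$, split the users of $j$ into three classes.

- The users in $L_0$ contribute at most $1$. If $j\in S$, there are fewer than $d$ of them, and all are slow. If $j\in S'$, there are none, by symmetry.
- The users in $D\setminus P$ contribute at most $1$. There are at most $d^2$ of them, and each has weight at most $d^{-2}$.
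- The users in $P$ contribute at most $H$ if $j\in S$, by Lemma 6.1(b). They contribute at most $3$ if $j\in S'$, since there are then fewer than $3d$ of them.

Thus $\ell_j\le5H$ for all $j\in L$.

Now replace $\mathbf w$ by $\mathbf w/(5H)$. All loads on $L$ become at most $1$. So slow players have quotas at least $1/(5eHd)$, and the others have quotas at least $1/(5eHK)$. Hence
$$\kappa\Big(\frac{\mathbf w}{5H}\Big)\le(5eH)^2\Big(K^2+\frac{7Hd^4}N\Big)\le C\sqrt N\,H^3 .$$
Corollary 4.4 completes the proof. ∎

## 7. Comparing Games $\mathbf C_p$, $\mathbf C_d$ and $\mathbf C_s$

### 7.1. Gains and Losses from Sharing

**Proposition 7.1 (Comparison of values).**

*(a) For all $N$, $\mathbf A$ and $y$, we have $W_{\mathbf A}(y)\ge c\,W_{\mathbf I}(y)$.*

*(b) The minimum of $W_{\mathbf A}(y)/W_{\mathbf I}(y)$ over networks is attained by game $\mathbf C_p$. It tends to $1$ as $\min\{N,y\}\to\infty$.*

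*(c) If $\mathbf A$ is regular, then $\Pi(\mathbf A)\le C$.*

*Proof.* Part (a) follows from Lemma 3.4(a) and (4.2).

For (b), a profile that is admissible on some network spends at most $Ny$, so it is admissible in $\mathbf C_p$. The minimum is at most $1$. It tends to $1$ by Proposition 4.2 with $r=y$ and by (4.2).

For (c), let $k$ be the common row and column sum, and take $w_i=1/k$. Then $\ell_j=1$, $q_i=1/e$ and $\kappa(\mathbf w)=e^2$. Apply Corollary 4.4. ∎

So a network can lower the total cost by at most a constant factor, while it can raise the cost by almost $N^2$. The loss is caused by the withdrawal rule. If players could choose their tanks, they could reproduce every profile of $\mathbf C_d$.

We can now explain the difference from [10]. Proposition 7.1 of that paper compares explicit functions $v^i$. In our setting they are
$$v^i=\nu\,V\big(\sqrt\nu\,\deg_i([N])\,y\big),\qquad\nu=\frac{N-1}N.$$
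This is the value of a one-player problem in which player $i$ has all her accessible fuel to herself. A shared tank is thus counted in full for each of its users.

By Lemma 3.2, $\sum_iv^i\le18N/y^2$. By Theorem 5.3, no admissible profile on $\mathbf A^*$ has such a small total cost when $N$ is large and $y\ge y_0(N)$. The identification of $v^i$ with equilibrium costs in [10, Theorem 6.1] is stated under a hypothesis H3, which is checked there only for the two-player pool. That identification cannot hold for these networks.

### 7.2. Other costs and initial positions

**Guaranteed quotas.** The scale $\log N/N$ does not depend on the cost. Let $q_N^*$ be the supremum of the numbers $q$ such that, on every $N$-player network, all profiles without jumps and with $\max_i\check\xi^i_\infty\le qy$ are admissible. Then
$$q_N^*=(1+o(1))\frac{\log N}N .$$
For the lower bound, use the weights of Theorem 5.3 with $\beta=\log N-6\log H$, and apply (5.4). For the upper bound, let players $3,\dots,N$ of $\mathbf A^*$ spend $qy$ each before player $1$ does. Then (5.2) requires $q\le e^{2-(N-2)q}$.

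**Convex costs.** Suppose the running cost is $h(Z^i)$, where $h$ is even, $h(0)=0$, and $h''$ lies between two positive constants. Then $h(z)$ is comparable to $z^2$. So the orders of magnitude in Theorems 5.3 and 6.3 remain valid for the least total costs, with constants depending on $h$. Lemma 4.1 and our proof of the constant $\frac49$ use the quadratic cost.

**Dispersed players.** The upper bound in Theorem 5.3 does not extend to arbitrary initial positions. Let $N\ge4$ be even, and start player $i$ at $(-1)^iy/2$. In game $\mathbf C_d$ everyone can jump to $0$, so the value is at most $72N/y^2$.

On $\mathbf A^*$, let $uy$ be the fuel spent by time $1$. If $u\le N/4$, then $\sum_i|Z^i_t|\ge Ny/4-\sum_i|B^i_t|$ for all $t\le1$. If $u>N/4$, then (5.3) applies with $T=1$, because the proof of Lemma 3.4 does not use the initial positions. Hence, as $y\to\infty$, the lower limit of the ratio of the two values is at least $ce^{N/2}/N$.

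We leave open the exact power of the logarithm in Theorem 6.3, and the price of sharing for tanks of unequal size.

## Appendix A

**Proof of Lemma 3.2.** By (3.1), $V(r)=4\int_0^gs\cosh s\,ds$. Hence $V(r)\le V(0)=4$ and $V(r)\le2g^2\cosh g$.

For $s>0$,
$$s(15+s^2)\cosh s-(15+6s^2)\sinh s=\sum_{n\ge3}8n(n-1)(n-2)\frac{s^{2n+1}}{(2n+1)!}\ge0 .$$
This rearranges to
$$\frac s{s-\tanh s}\le\frac3{s^2}+\frac65.$$
Integrating from $g$ to $x_0$ and using $x_0<\frac65$, we get
$$r\le\frac3g-\frac3{x_0}+\frac65x_0\le\frac3g-1 .$$
Since $g<\frac43$, it follows that
$$r^2V(r)\le18\Big(1-\frac g3\Big)^2\cosh g\le18\exp\Big(-\frac{2g}3+\frac{g^2}2\Big)\le18 .\qquad∎$$

## Appendix B

**Verification of (6.1).** We use the standard random construction of an expander. Let each hub pick $d$ leaves, independently and uniformly with replacement. For large $N$ there are at least $N/2$ leaves. Put $k_0=\lfloor N/(32d)\rfloor$.

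Fix a set $S$ of $k\le k_0$ hubs, and reveal its $kd$ picks in turn. Each pick repeats an earlier one with conditional probability at most $2kd/N\le1/16$. Therefore
$$\mathbb P\big(|\Gamma(S)|<kd/2\big)\le2^{kd}\,16^{-kd/2}=2^{-kd}.$$
There are at most $d^{2k}$ such sets, and $\sum_{k\ge1}(d^22^{-d})^k<1$ for large $N$. So some choice of links has $|\Gamma(S)|\ge|S|d/2$ whenever $|S|\le k_0$. Passing to subsets, this choice satisfies
$$|\Gamma(S)|\ge\frac d2\min\{|S|,k_0\}\qquad\text{for every set $S$ of hubs.}$$
If $d\le|S|\le d^2$, it follows that
$$\frac{|\Gamma(S)|^3}{|S|^2}\ge c\min\Big\{d^3|S|,\ \frac{N^3}{|S|^2}\Big\}\ge c\min\Big\{d^4,\ \frac{N^3}{d^4}\Big\}\ge cN^{3/2}.\qquad∎$$
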